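\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Rad}{\widehat{\mathcal{R}}(\mathcal{F}_{D,R})}

\title{A short proof of the Rademacher bound for graph convolutional networks via one random neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lv (2021) bounded the Rademacher complexity of graph convolutional networks with one hidden layer in terms of the degree of the graph and the largest absolute eigenvalue of the filter. We give a short proof of this theorem from first principles. Each labeled node draws one random neighbor, and a single comparison then removes the graph filter and the hidden activation together. The argument needs no decomposition over neighbors and no spectral graph theory. It halves the constant, and it yields a stronger bound that holds on every graph. For each nonnegative filter, the stronger bound is optimal in the worst case up to an absolute constant.
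\end{abstract}

\section{Introduction}
A graph convolutional network (GCN) predicts the label of a node from the features of nearby nodes. Its generalization error can be controlled by Rademacher complexity, but the usual calculation for neural networks meets an obstacle. The contraction inequality \citep{LT1991} removes an activation function when each activation is multiplied by its own random sign. In a GCN, one sign multiplies a weighted sum of activations over a whole neighborhood.

\citet{Lv2021} overcame this for networks with one hidden layer on a graph of common degree $q$. His proof numbers the neighbors of every node and splits the Rademacher sum into $q$ sums, one for each position in the numbering. In each sum, one contraction removes the filter entries and another removes the hidden activation. What remains is estimated through local feature matrices and a comparison between the eigenvalues of the filter and those of its principal submatrices.

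We know of no later work that shortens this route. \citet{Cai2021} obtained a bound of the same form for vector outputs, using the vector-contraction inequality, and \citet{Yang2026} adapted the argument to time series on graphs of bounded degree. In the transductive setting, \citet{Esser2021} gave a bound in terms of the row sums of the filter, with different weight constraints and a logarithmic dependence on the graph size. \citet{Wen2025} developed a contraction technique for graph convolutions under adversarial perturbations. See \citet{Vasileiou2025} for a survey.

{\bf Contributions.} We replace the graph-specific part of Lv's proof by one observation: the increments of a neighborhood sum of activations are dominated, in expectation, by those of a \emph{linear} function of \emph{one} random neighbor. The splitting into $q$ sums and the contraction for the filter entries disappear, and the submatrix estimates give way to the Cauchy--Schwarz inequality. The proof becomes a chain of four inequalities, the same four that one uses for a network with no graph. It rests on one elementary lemma, which we prove, so even the contraction inequality is not assumed.

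The tools have known origins. The proof of the lemma is the term-by-term replacement of \citet{Meir2003}, in the randomized form of \citet{Maurer2016}. Maurer applies it to sub-Gaussian sums, and our statement is implicit in his argument. The reduction to a single hidden unit, which Lv also uses, appears in \citet{Neyshabur2015} and \citet{Golowich2018}. Sampling one term of a sum in proportion to its size is familiar from Maurey's empirical method \citep{Pisier1981}, and importance sampling of nodes is used to train GCNs \citep{Chen2018}. What we add is the use of a sampled neighbor as the comparison process.

Section 2 fixes the notation and Section 3 states the results. Section 4 contains the proofs, Section 5 treats two standard filters, and Section 6 concludes.

\section{Problem Formulation}
Fix an undirected graph on $[n]=\{1,\dots,n\}$ with a self-loop at every node. Let $\bA$ be its adjacency matrix, $\bD$ its degree matrix and $\bL=\bD-\bA$ its Laplacian. Node $v$ has neighborhood $N(v)$, which contains $v$, and feature vector $\bx_v\in\mathbb{R}^d$. The labeled nodes are $1,\dots,m$. We write $\|\cdot\|$ for the Euclidean norm.

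A filter is a matrix $\bG\in\mathbb{R}^{n\times n}$ with $G_{vj}=0$ for $j\notin N(v)$. The aggregated feature of node $v$ is
$$
\bz_v:=\sum_{j}G_{vj}\bx_j .
$$
Given an activation $\sigma$, hidden weights $\bW=(\bw_1,\dots,\bw_k)\in\mathbb{R}^{d\times k}$ and output weights $\ba\in\mathbb{R}^k$, the output of the GCN at node $i$ is
\begin{equation}\label{net}
f_i=\sigma\Big(\sum_{t=1}^k a_t\,u_i(\bw_t)\Big),
\qquad
u_i(\bw):=\sum_{v}G_{iv}\,\sigma\big(\langle\bz_v,\bw\rangle\big).
\end{equation}
Our $\bG,\bW,\ba$ are the $g(\bL),\bW^{(1)},\bw^{(2)}$ of \citet{Lv2021}. Let $\mathcal{F}_{D,R}$ be the class of networks \eqref{net} with $\|\bW\|_F\le R$ and $\|\ba\|\le D$. Its empirical Rademacher complexity is
$$
\Rad:=\frac1m\,\E\sup_{f\in\mathcal{F}_{D,R}}\Big|\sum_{i=1}^m\epsilon_if_i\Big|,
$$
where $\epsilon_1,\dots,\epsilon_m$ are independent uniform signs. No argument below needs the labeled nodes to be distinct.

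\section{Main Results}
Besides the two norm constraints built into $\mathcal{F}_{D,R}$, the setting of \citet{Lv2021} has the following conditions.
\begin{enumerate}[(1)]
\item $\sigma$ is $L$-Lipschitz, and $\sigma(\alpha s)=\alpha\sigma(s)$ for all $\alpha\ge0$. In particular $\sigma(0)=0$.
\item $\|\bx_v\|\le B$ for every node $v$.
\item $|N(v)|=q$ for every node $v$. We list $N(v)$ in any order as $n_1(v),\dots,n_q(v)$.
\item $\bG$ is symmetric, as is every function $g(\bL)$ of the Laplacian. Its largest absolute eigenvalue is denoted by $\lambda$.
\end{enumerate}
Define
$$
r_i:=\sum_v|G_{iv}|\,\|\bz_v\|,
\qquad
Z:=\max_{i\in[m]}\max_{v\in N(i)}\|\bz_v\| .
$$

\begin{thm}\label{upper}
Under Condition (1), for every graph and every filter,
\begin{equation}\label{main}
\Rad\le\frac{4L^2DR}{m}\Big(\sum_{i=1}^m r_i^2\Big)^{1/2}.
\end{equation}
In particular, under Conditions (1)--(4),
\begin{align}
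\Rad&\le 4L^2DR\,Z\sqrt{\frac1m}\,\sum_{l=1}^q\max_{j\in[m]}|G_{j\,n_l(j)}|\label{first}\\
&\le 4L^2BDR\,\lambda\sqrt{\frac qm}\,\sum_{l=1}^q\max_{j\in[m]}|G_{j\,n_l(j)}|.\label{second}
\end{align}
\end{thm}

Inequalities \eqref{first} and \eqref{second} are the two assertions of Theorem 1 of \citet{Lv2021}, with $4$ in place of $8$. The first is misprinted there. Its delimiters do not balance, and it contains both $B$ and the maximal norm of an aggregated feature. We read that norm as computed from the rescaled features $\bx_v/B$, as in the lower-bound proof of that paper, so that the product is $Z$. Without the rescaling, the printed bound still follows from \eqref{first} when $B\ge1/2$. It cannot then hold for all $B$, since multiplying the features and $B$ by $c>0$ multiplies its left side by $c$ and its right side by $c^2$.

The next result shows that \eqref{main} is sharp up to a factor $4\sqrt2$ for every nonnegative filter.

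\begin{thm}\label{lower}
Suppose that $\bG$ has nonnegative entries, that $\sigma(s)=Ls$ for $s\ge0$, and that $\bx_v=B\be_1$ for all $v$. Then $r_i=B(\bG^2\mathbf{1})_i$ and
$$
\Rad\ge\frac{L^2DR}{\sqrt2\,m}\Big(\sum_{i=1}^m r_i^2\Big)^{1/2}.
$$
\end{thm}

To pass to generalization, we specify a sampling model. Keep the graph and the features fixed, and let $(v_1,y_1),\dots,(v_m,y_m)$ be independent copies of a random node--label pair $(v,y)$. For a loss $\ell$, put $\mathcal{E}(f)=\E\,\ell(y,f_v)$ and $\mathcal{E}_m(f)=\frac1m\sum_i\ell(y_i,f_{v_i})$.

\begin{thm}\label{gen}
Assume Condition (1). Let $\ell$ take values in $[0,1]$ and be $\alpha_\ell$-Lipschitz in its second argument. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal{F}_{D,R}$ satisfies
$$
\mathcal{E}(f)\le\mathcal{E}_m(f)+\frac{8\alpha_\ell L^2DR}{m}\Big(\sum_{i=1}^m r_{v_i}^2\Big)^{1/2}+3\sqrt{\frac{\log(2/\delta)}{2m}}.
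$$
\end{thm}

\section{Proofs}
We first show that contraction only needs the increments to be dominated on average. We then apply this with a random neighbor.

\begin{lem}\label{compare}
Let $\phi_1,\dots,\phi_m$ be bounded real functions on a nonempty set $T$. Let $\psi_1,\dots,\psi_m$ be random bounded functions on $T$, each with finitely many possible outcomes, independent of one another and of the signs. Suppose that
$$
|\phi_i(s)-\phi_i(t)|\le\E|\psi_i(s)-\psi_i(t)|\qquad\text{for all }i\in[m]\text{ and }s,t\in T.
$$
Then $\E\sup_T\sum_i\epsilon_i\phi_i\le\E\sup_T\sum_i\epsilon_i\psi_i$. If the $\phi_i$ have a common zero, then also
\begin{equation}\label{abs}
\E\sup_T\Big|\sum_i\epsilon_i\phi_i\Big|\le2\,\E\sup_T\sum_i\epsilon_i\psi_i .
\end{equation}
\end{lem}

\begin{proof}
For fixed bounded functions $c$ and $h$ on $T$,
$$
2\,\E\sup_T(c+\epsilon_ih)=\sup_T(c+h)+\sup_T(c-h)=\sup_{s,t\in T}\big\{c(s)+c(t)+|h(s)-h(t)|\big\},
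$$
where the absolute value may be inserted because $s$ and $t$ can be swapped. Use this identity for $h=\phi_i$ and for each outcome of $h=\psi_i$. The hypothesis and $\sup\E\le\E\sup$ give
$$
\E\sup_T(c+\epsilon_i\phi_i)\le\E\sup_T(c+\epsilon_i\psi_i).
$$
Apply this for $i=1,\dots,m$ in turn, conditionally on $c=\sum_{j<i}\epsilon_j\psi_j+\sum_{j>i}\epsilon_j\phi_j$, to get the first claim. If $\Phi=\sum_i\epsilon_i\phi_i$ has a zero, then $\sup|\Phi|\le\sup\Phi+\sup(-\Phi)$. Since $\Phi$ and $-\Phi$ have the same law, \eqref{abs} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Independently for each $i\in[m]$, and independently of the signs, draw a neighbor $v$ of $i$ with probability $|G_{iv}|\|\bz_v\|/r_i$ and set $\bxi_i=r_i\bz_v/\|\bz_v\|$. If $r_i=0$, set $\bxi_i=\mathbf 0$. Then $\|\bxi_i\|=r_i$, and for all $\bw,\bw'$,
\begin{equation}\label{key}
|u_i(\bw)-u_i(\bw')|\le L\sum_v|G_{iv}|\,|\langle\bz_v,\bw-\bw'\rangle|=L\,\E|\langle\bxi_i,\bw-\bw'\rangle| .
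\end{equation}
With $U(\bw)=\sum_i\epsilon_iu_i(\bw)$, we have
\begin{align}
m\,\Rad&\le2L\;\E\sup_{\|\ba\|\le D,\ \|\bW\|_F\le R}\ \sum_{t=1}^ka_tU(\bw_t)\label{s1}\\
&\le2LDR\;\E\sup_{\|\bw\|\le1}|U(\bw)|\label{s2}\\
&\le4L^2DR\;\E\Big\|\sum_{i=1}^m\epsilon_i\bxi_i\Big\|\label{s3}\\
&\le4L^2DR\Big(\sum_{i=1}^mr_i^2\Big)^{1/2}.\label{s4}
\end{align}
Here \eqref{s1} is \eqref{abs} on the set of admissible $(\ba,\bW)$, with $\phi_i=f_i$ and the nonrandom $\psi_i=L\sum_ta_tu_i(\bw_t)$; all $f_i$ vanish at $\ba=\mathbf 0$. Step \eqref{s2} holds because $U$ is positively homogeneous and $\sum_t|a_t|\|\bw_t\|\le\|\ba\|\|\bW\|_F\le DR$. Step \eqref{s3} is \eqref{abs} on the unit ball, with $\phi_i=u_i$ and $\psi_i=L\langle\bxi_i,\cdot\rangle$; the hypothesis is \eqref{key}, and all $u_i$ vanish at $\mathbf 0$. Step \eqref{s4} follows from $\E\|\sum_i\epsilon_i\bxi_i\|^2=\sum_ir_i^2$. This proves \eqref{main}.

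Under Conditions (2)--(4), inequalities \eqref{first} and \eqref{second} follow from
$$
r_i\le Z\sum_{l=1}^q\max_{j\in[m]}|G_{j\,n_l(j)}|,
\qquad
\|\bz_v\|\le B\sum_{j\in N(v)}|G_{vj}|\le B\sqrt q\,\|\bG\be_v\|\le B\sqrt q\,\lambda ,
$$
which hold for all $i\in[m]$ and $v\in[n]$.
\end{proof}

{\bf Proofs of the lower bound and the generalization bound}

\begin{proof}[Proof of Theorem \ref{lower}]
We have $\bz_v=B(\bG\mathbf 1)_v\be_1$, which gives the formula for $r_i$. The network with $a_1=D$, $\bw_1=R\be_1$ and all other weights zero has $f_i=L^2DR\,r_i$. Now apply the Khintchine inequality $\E|\sum_i\epsilon_ir_i|\ge(\frac12\sum_ir_i^2)^{1/2}$ \citep{Szarek1976}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
For a $[0,1]$-valued loss and an i.i.d.\ sample, Theorem 3.3 of \citet{Mohri2018} states that, with probability at least $1-\delta$,
$$
\sup_f\big\{\mathcal{E}(f)-\mathcal{E}_m(f)\big\}\le\frac2m\,\E_\epsilon\sup_f\sum_{i=1}^m\epsilon_i\ell(y_i,f_{v_i})+3\sqrt{\frac{\log(2/\delta)}{2m}}.
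$$
By the first claim of Lemma \ref{compare} with $\psi_i=\alpha_\ell f_{v_i}$, the first term on the right is at most $2\alpha_\ell\Rad$, computed at the nodes $v_1,\dots,v_m$. Apply \eqref{main}.
\end{proof}

\section{Specific Examples}
Assume Conditions (1) and (2). If $\bG$ is nonnegative and all its row sums equal $\rho$, then $r_i\le B\rho^2$, so
$$
\Rad\le4L^2BDR\,\rho^2/\sqrt m .
$$
Theorem \ref{lower} shows that this order is attained.

{\bf Unnormalized Graph Filters:} For $\bG=\bA+\bI$ under Condition (3), we have $\rho=\lambda=q+1$. The worst-case order is therefore $q^2m^{-1/2}$, whereas the spectral bound \eqref{second} gives $q^{5/2}m^{-1/2}$.

This filter also shows that the degree condition in \eqref{second} cannot be confined to the labeled nodes; Lv's proof, like ours, uses it at their neighbors. Take a star with $p$ leaves and label only leaves. Then $q=2$ on the labeled nodes and $\lambda=2+\sqrt p$, so the right side of \eqref{second} is of order $\sqrt{p/m}$. But $(\bG^2\mathbf 1)_i\ge p$, so Theorem \ref{lower} gives a lower bound of order $p/\sqrt m$.

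{\bf Normalized Graph Filters:} For $\bG=\bD^{-1}\bA+\bI$ we have $\rho=2$. Hence $\Rad\le16L^2BDR/\sqrt m$ on every graph, whatever its size and degrees. For Erd\H{o}s--R\'enyi graphs of logarithmic degree, this removes the factor $\log^{3/2}n$ from the rate stated by \citet{Lv2021}.

\section{Conclusions and Future Work}
Once each labeled node is represented by one random neighbor, the Rademacher bound for a GCN with one hidden layer has the same proof as the bound for an ordinary network. The graph enters only through the increment estimate \eqref{key}, and the degree and the eigenvalue appear only when $r_i$ is bounded at the end.

The best constant in \eqref{main} remains to be determined. Also, positive homogeneity is used only in step \eqref{s2}, and we do not know whether a bound of the same order holds for every Lipschitz activation with $\sigma(0)=0$.

\end{document}
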